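# Compact Extended Clauses and Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Barth stores symmetric families of extended clauses (cardinality constraints) as compact sets and asks for deduction methods that work on these sets directly. We give such a calculus. It has four rules, each checkable in polynomial time, and introduces no new variables. It polynomially simulates Generalized Resolution, as well as cutting planes with a bounded number of distinct coefficients per line. It refutes clique-colouring clause sets in a number of steps linear in the number of clauses. For a suitable clique size, cutting planes need exponentially many steps on these sets, whatever the coefficients.

We also prove limits for this calculus and for every sound calculus on compact sets with boundedly many premises per step and no new variables. Each needs length $2^{s^{\Omega(1)}}$ on some sets of $s$ clauses, and none polynomially simulates cutting planes. Our calculus and cutting planes are therefore incomparable. The results concern the length of refutations, not the cost of finding them.

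## Keywords

extended clauses, cardinality constraints, generalized resolution, cutting planes, symmetry, proof complexity.

## 1 Introduction

A symbolic solver for 0-1 constraints must fix a language for the constraints it derives. Classical clauses are easy to handle, but resolution needs exponentially many of them for simple counting arguments [Hak85]. Hooker's Generalized Resolution [Hoo92] works instead with extended clauses $L_1+\cdots+L_n\ge d$.

Barth [Bar94] showed how to transform any linear 0-1 inequality into extended clauses. Since the output can be exponential, he stores it in compact form. For example,

$$\{X_1,X_2\}^1+\{X_3,X_4,X_5\}^2\ge 2$$

stands for the six extended clauses that take one literal from the first set and two from the second. In one of his examples, 253 compact sets replace 4282 extended clauses. He proposed deduction on the compact sets themselves as a way to reach large problems, and left it open [Bar94, Sects. 6 and 10].

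The usual alternative is to derive general linear inequalities by cutting planes [CCT87]. We give a calculus on compact sets and compare the two approaches.

- For fixed $m$, the calculus polynomially simulates every refutation by sound two-premise inferences whose lines have at most $m$ classes of interchangeable variables, provided each input inequality has at most $m$ distinct coefficients. The classes may change from line to line. In particular, parity contradictions of bounded width have polynomial refutations.
- The calculus can be exponentially stronger than cutting planes with arbitrary coefficients. Thus compaction changes what can be proved quickly.
- The calculus needs exponential length on some clause sets, and it does not polynomially simulate cutting planes. Both statements remain true after adding any sound rules on compact sets with boundedly many premises and no new variables.

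Several earlier systems exploit symmetry or compression. Krishnamurthy's rule [Kri85] uses symmetries of the input clauses. Dixon et al. [DGLP04] attach an arbitrary permutation group to a clause and thereby treat pigeonhole, parity and clique-colouring problems. Our calculus requires no symmetry of the input set as a whole and uses only Barth's notation.

Chatalic and Simon [CS00] resolve clause sets compressed into decision diagrams. Proofs whose lines are ordered binary decision diagrams simulate cutting planes with small coefficients [AKV04] and refute clique-colouring formulas quickly [BIKS18]; see [MB26] for recent extensions. Clique-colouring formulas also have short proofs with polynomial inequalities [GHP02]. Krajíček's lower bound for decision diagrams [Kra08] requires one variable order throughout the proof. It does not cover compact sets, whose groupings may change at every step.

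Sect. 2 fixes notation and Sect. 3 gives the rules. Sect. 4 contains the simulation and Sect. 5 the speed-up over cutting planes. In Sect. 6 we show how random restrictions simplify compact sets, and in Sect. 7 we deduce the two lower bounds. Sect. 8 concludes.

## 2 Preliminaries

A *literal* is a 0-1 variable $X$ or its negation $\overline X=1-X$. The literals of a set always have distinct variables, and we identify the set with its sum. A *constraint* is any Boolean function of the variables. A set of constraints *dominates* a constraint if every solution of the former satisfies the latter. The false constraint is $\square$. The word *clause* alone means an extended clause with right-hand side 1.

**Definition 2.1** [Bar94] A *group* $S^k$ consists of a set $S$ of literals and an integer $0\le k\le|S|$. Its *members* are the $k$-element subsets of $S$. A *compact sum* is a sum $A$ of groups, no two of which share a variable. The *compact set* $A\ge\beta$ stands for all extended clauses obtained by replacing each group by one of its members.

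Let $f(S)$ be the number of false literals of $S$ under an assignment. The *value* of $S^k$ is the least number of true literals in a member, namely

$$\max(0,\;k-f(S)).$$

The value of a compact sum is the sum of the values of its groups. A compact set $A\ge\beta$ holds exactly when the value of $A$ is at least $\beta$. Flipping one variable changes this value by at most 1.

We omit groups $S^0$, write $L$ for $\{L\}^1$, and identify $S^{|S|}$ with the sum of its literals. The value of $S^1$ is the truth value of the conjunction of $S$.

A *semantic refutation* of a set $\mathcal S$ is a sequence of constraints, called *lines*, that ends in $\square$. Each line uses only the variables of $\mathcal S$, and either belongs to $\mathcal S$ or is dominated by at most two earlier lines. The *length* is the number of lines.

A *cutting plane refutation* is the special case that starts from $\mathcal S$ and the bounds $0\le X\le1$ and uses two operations. One is a nonnegative integer combination of two inequalities. The other is division by a common divisor of the coefficients, with the right-hand side rounded up.

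We use the following known results. A monotone real circuit has nondecreasing real functions of two arguments as gates. Monotone Boolean circuits are a special case.

**Theorem 2.2**

**[a]** [Pud97] Let $p+1=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. A monotone real circuit that accepts all $n$-vertex graphs containing a $(p+1)$-clique and rejects all complete $p$-partite graphs (empty parts allowed) has size $2^{\Omega((n/\log n)^{1/3})}$.

**[b]** [Pud97, FHL16] Let the common variables of clause sets $\mathcal S_1,\mathcal S_2$ occur only positively in $\mathcal S_1$ and only negatively in $\mathcal S_2$. Suppose $\mathcal S_1\cup\mathcal S_2$ has a semantic refutation of length $\ell$ whose lines are linear inequalities. Then some monotone real circuit, of size polynomial in $\ell$ and the number of variables, accepts the assignments to the common variables that extend to solutions of $\mathcal S_1$ and rejects those that extend to solutions of $\mathcal S_2$.

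## 3 Deduction with Compact Sets

Two of our rules only regroup extended clauses. The other two are compact forms of the rules of Generalized Resolution.

**Definition 3.1** A *compact refutation* of a set of linear 0-1 inequalities derives $\square$ from them, without new variables, by the following rules. The sets $S,T$ have no common variable.

- **Split.** From $A+(S\cup T)^k\ge\beta$ derive $A+S^i+T^{k-i}\ge\beta$, where $0\le i\le|S|$ and $0\le k-i\le|T|$.
- **Merge.** From $A+S^i+T^{k-i}\ge\beta$ for all such $i$, derive $A+(S\cup T)^k\ge\beta$.
- **Diagonal.** From $S^k\ge\beta$ with $\beta\ge1$, derive $S\ge\beta+|S|-k$.
- **Sum.** Fix a compact sum $A$, the *context*. Take at most three premises $A_j+l_j\ge\beta_j$ and a proposed conclusion $A_0+D\ge\beta$. Each $A_j$, including $A_0$, consists of some groups of $A$. The linear terms $l_j$ and the compact sum $D$ use only variables outside $A$. Replace every group of $A$ by one member, the same in all places. The conclusion may be derived if, after this replacement, a stated nonnegative integer combination of the premises dominates it.

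With empty context and one premise, Sum includes Barth's transformation. With two premises it includes his enhanced resolution rule [Bar94, Sect. 9.1], and hence classical resolution. The calculus is therefore refutation complete.

**Proposition 3.2** The rules are sound, and each application can be checked in polynomial time.

PROOF: The extended clauses of $A+(S\cup T)^k\ge\beta$ are exactly those of the sets $A+S^i+T^{k-i}\ge\beta$. This justifies Split and Merge. The premise and conclusion of Diagonal both say $f(S)\le k-\beta$.

The condition of Sum does not depend on the members chosen, since different choices differ by a renaming of literals. Given a solution of the premises, choose in each context group a member with the fewest true literals. The replacement then changes no value, so the conclusion holds.

To check Sum, make the replacement and maximize the left-hand side of the combination over the assignments that violate the conclusion. For each group of the conclusion and each number of false literals in it, sorting finds the best assignment to that group. Dynamic programming over the groups then finds the maximum subject to total value at most $\beta-1$. The remaining variables are optimized individually. ∎

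**Example 3.3** Merge turns $X+Z\ge1$ and $Y+Z\ge1$ into $\{X,Y\}^1+Z\ge1$. Merging this with $X+Y\ge1$ gives $\{X,Y,Z\}^2\ge1$. Diagonal then gives $X+Y+Z\ge2$.

## 4 Simulating Symmetric Refutations

A compact set bounds each count from one side only, so it cannot express an equation or a parity condition. We overcome this by induction on the number of variables equal to 0. When the total is known, one-sided bounds on all parts determine the parts. This is the idea behind slice functions [Ber82], which was used for monotone proofs in [AGP02].

**Definition 4.1** A constraint is *$m$-symmetric* if the variables can be partitioned into at most $m$ classes such that its truth depends only on the number of zeros in each class.

We count the distinct coefficients of an inequality after writing it as $\sum c_iX_i\ge d$, zero included. An inequality with at most $m$ distinct coefficients is $m$-symmetric. An extended clause has at most three.

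**Theorem 4.2** Let $\mathcal S$ be a set of linear 0-1 inequalities in $n$ variables, each with at most $m$ distinct coefficients. If $\mathcal S$ has a semantic refutation of length $\ell$ with $m$-symmetric lines, then it has a compact refutation of length $O(\ell\,m^3(n+1)^{m^3})$.

PROOF: Let $V$ be the set of variables. Fix a partition for each line. For an input inequality use the partition by coefficients, and for the final line $\square$ use $\{V\}$.

The *type* of an assignment with respect to $\Pi=(C_1,\dots,C_r)$ is the vector $k$ with $k_i=f(C_i)$. Its *weight* is $\sum k_i$. Write $[\Pi,k]$ for the compact set

$$C_1^{k_1}+\cdots+C_r^{k_r}\ge1 .$$

We proceed in stages $K=n,n-1,\dots,0$. Stage $K$ starts from the extended clause $V\ge n-K$, which is a tautology for $K=n$. For each line $\varphi$ in turn, with partition $\Pi$, we derive $[\Pi,k]$ for all types $k$ of weight $K$ that falsify $\varphi$.

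**[a]** Let $\varphi$ be an input inequality $\sum c_iC_i\ge d$, and put $\mu=\max|c_i|$. Adding $\mu$ times $V\ge n-K$ gives

$$\sum(c_i+\mu)\,C_i\ge d+\mu(n-K).$$

An assignment violating $[\Pi,k]$ has at most $|C_i|-k_i$ ones in each $C_i$. The coefficients are nonnegative and $k$ falsifies $\varphi$, so the left-hand side is at most

$$\sum c_i(|C_i|-k_i)+\mu(n-K)<d+\mu(n-K).$$

Hence Sum derives $[\Pi,k]$.

**[b]** Let $\varphi$ be dominated by $\varphi'$ and $\varphi''$, with partitions $\Pi'$ and $\Pi''$. (A single premise is used twice, and a tautology needs nothing.) The common refinement $\Pi^*$ of $\Pi,\Pi',\Pi''$ has at most $m^3$ classes.

Pass from $\Pi'$ to $\Pi^*$ by dividing one class at a time. At each partition on the way, one Split per type gives the compact sets for all types of weight $K$ that falsify $\varphi'$. Do the same for $\varphi''$.

Every $\Pi^*$-type that falsifies $\varphi$ falsifies $\varphi'$ or $\varphi''$, so for weight $K$ its compact set is now available. Pass from $\Pi^*$ to $\Pi$ by uniting two classes at a time. All partitions on the way refine $\Pi$, so the refinements of a type that falsifies $\varphi$ also falsify $\varphi$. One Merge per type therefore suffices.

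The last line yields $V^K\ge1$. For $K=0$ this is $\square$. Otherwise Diagonal gives $V\ge n-(K-1)$, which starts the next stage. Each line involves at most $3m^3$ partitions, and each partition has at most $(n+1)^{m^3}$ types over all stages together. ∎

**Corollary 4.3**

**[a]** Compact refutations polynomially simulate Generalized Resolution.

**[b]** For fixed $m$, they polynomially simulate cutting plane refutations with at most $m$ distinct coefficients per line, of any magnitude.

**[c]** Fix a prime and a bound on the number of variables per equation. If a system of such linear equations has no solution modulo the prime, then the clauses expressing it over 0-1 variables have a compact refutation of polynomial length.

PROOF: **[a]** A resolution step has two premises. A diagonal sum derives $S\ge d+1$ from premises that dominate $S\setminus\{L\}\ge d$, one for each $L\in S$. Conjoin these constraints one at a time. Each partial conjunction is 5-symmetric: a variable of $S$ is classified by its sign and by whether its literal has been treated.

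**[b]** This is a special case of Theorem 4.2.

**[c]** Obtain each equation by conjoining its clauses. These lines depend on boundedly many variables. Some linear combination of the equations is $0\equiv1$, and its partial sums have boundedly many distinct coefficients. ∎

Part [c] includes Tseitin's parity contradictions on graphs of bounded degree. For comparison, the cutting plane refutations of Dadush and Tiwari [DT20] have quasi-polynomial length.

## 5 Counting Conjunctions

The previous section used few groups per line. With many groups of the form $S^1$, a compact set can count true conjunctions. We use this to outperform cutting planes.

Let $1\le p<n$. The clause set $\mathrm{CC}(n,p)$ says that a graph with edge variables $E_{ij}$ has a clique $Q$ of at least $p+1$ vertices and a colouring $R$ with $p$ colours. For vertices $i\ne j$, positions $a\ne a'$ in $\{1,\dots,p+1\}$ and colours $c$, its clauses are

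$$\sum_iP_{ai}\ge1,\qquad \overline{P_{ai}}+\overline{P_{a'i}}\ge1,\qquad \overline{P_{ai}}+Q_i\ge1,\qquad \overline{Q_i}+\overline{Q_j}+E_{ij}\ge1, \tag{1}$$

$$\sum_cR_{ic}\ge1,\qquad \overline{R_{ic}}+\overline{R_{jc}}+\overline{E_{ij}}\ge1. \tag{2}$$

There are $\Theta(pn^2)$ clauses. The group

$$U_{ic}=\{Q_i,\overline{R_{i1}},\dots,\overline{R_{ic}}\}^1$$

has value 1 when $i$ is in the clique and has none of the first $c$ colours. We shall derive, for $c=0,\dots,p$,

$$U_{1c}+\cdots+U_{nc}\ge p+1-c. \tag{3}$$

**Lemma 5.1** The set (3) for $c=0$ can be derived in $O(np^2)$ steps.

PROOF: Let $S_i=\{Q_i,\overline{P_{1i}},\dots,\overline{P_{p+1,i}}\}$. Every pair of its literals is an input clause. Adding one literal at a time as in Example 3.3, $O(p^2)$ Merges give $S_i^2\ge1$. Diagonal gives $S_i\ge p+1$.

Add these extended clauses one at a time, and then add the clauses $\sum_iP_{ai}\ge1$ one at a time. Every partial sum is an extended clause, and the last is $\sum_iQ_i\ge p+1$. ∎

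**Lemma 5.2** For $1\le c\le p$, the set (3) for $c$ can be derived from the set for $c-1$ in $O(n^2)$ steps.

PROOF: Write $O_i=U_{i,c-1}$, $N_i=U_{ic}$, $R_i=R_{ic}$ and $\gamma=p+1-c$. We have $\sum_iO_i\ge\gamma+1$. Let $H_t$ be

$$N_1+\cdots+N_t+O_{t+1}+\cdots+O_n\ge\gamma .$$

For $t<i$, let $G_{ti}$ be $H_t$ with $O_i$ replaced by $\overline{Q_i}+\overline{R_i}$.

Sum gives $H_0$. It also gives each $G_{0i}$, after a Split that replaces $O_i$ by $Q_i$. For $i=1,\dots,n$ we now derive $G_{1i},\dots,G_{i-1,i}$ and then $H_i$.

**[a]** To derive $G_{ti}$, let $A$ consist of the groups of $H_t$ with indices other than $t$ and $i$. Consider

$$\begin{aligned}
A+Q_t+\overline{Q_i}+\overline{R_i}&\ge\gamma,\\
A+\overline{R_t}&\ge\gamma-1,\\
\overline{Q_t}+\overline{R_t}+\overline{Q_i}+\overline{R_i}&\ge1 .
\end{aligned}$$

The first follows from $G_{t-1,i}$ by Split. The second follows from $H_t$ by splitting $N_t$ to $\overline{R_t}$ and $O_i$ to $Q_i$, and then dropping $Q_i$ by Sum. The third is the resolvent of two input clauses on $E_{ti}$.

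Their sum is $2(A+\overline{R_t}+\overline{Q_i}+\overline{R_i})\ge2\gamma-1$. So Sum with context $A$ gives

$$A+\overline{R_t}+\overline{Q_i}+\overline{R_i}\ge\gamma .$$

Merging this with $G_{t-1,i}$ gives $G_{ti}$.

**[b]** To derive $H_i$, let $A$ consist of the groups of $H_{i-1}$ other than $O_i$. Split gives $A+Q_i\ge\gamma$. Adding $G_{i-1,i}$ gives $2A+\overline{R_i}\ge2\gamma-1$, so Sum yields $A+\overline{R_i}\ge\gamma$. Merging this with $H_{i-1}$ gives $H_i$.

The required set is $H_n$. ∎

**Theorem 5.3** For all $1\le p<n$, the set $\mathrm{CC}(n,p)$ has a compact refutation of length $O(pn^2)$. For $p$ as in Theorem 2.2, every cutting plane refutation has length $2^{\Omega((n/\log n)^{1/3})}$. The same bound holds for every semantic refutation whose lines are linear inequalities.

PROOF: The lemmas give $\sum_iU_{ip}\ge1$. We remove its groups one at a time. From $A+U_{ip}\ge1$, Split gives $A+\overline{R_{ic}}\ge1$ for every $c$. Resolve these in turn with $\sum_cR_{ic}\ge1$, using Sum with context $A$. The result is $A\ge1$, and after $n$ rounds we reach $\square$.

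The lower bound is Theorem 2.2 with $\mathcal S_1=(1)$ and $\mathcal S_2=(2)$. ∎## 6 Restricting Compact Sums

The refutation above depends on putting the right variables into the same group. We now hide the relevant variables among many randomly fixed ones, and show that few groups continue to connect them.

**Definition 6.1** An *atom* is a set of variables together with a set of *admissible* assignments, of which $z\ge2$ are called *idle*. We require:

- **(A1)** Two idle assignments differ in at most six variables.
- **(A2)** A sum of literals of the atom that is constant on idle assignments is constant on admissible assignments.

A *cell* is a union of atoms with at most $b$ variables in total. An *array* has $t$ rows of $N$ cells, where all atoms are disjoint and have the same $z$.

The *random restriction* chooses one *live* cell in each row, uniformly and independently. Each atom of every other cell receives an independent, uniformly random idle assignment. Variables outside the array receive values that depend only on the choice of live cells.

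**Lemma 6.2** Let $w\ge1$ be an integer, let $N\ge(2tbzw)^{100}$, and let $A$ be a compact sum. With probability at least $1-N^{-w/100}$, there are at most $w-1$ *exceptional groups* and at most $2w-2$ *exceptional rows* such that, on all admissible assignments to the live cells,

$$A=(\text{sum of the exceptional groups})+g+\sum_iA_i . \tag{4}$$

Here $g$ depends only on the live cells of the exceptional rows. The index $i$ ranges over the other rows, and $A_i$ is a compact sum on the live cell of row $i$.

PROOF: A group *touches* an atom, and the cell containing it, if its number of false literals in that atom is not constant on admissible assignments. The group is *small* if it touches fewer than $\sqrt N$ atoms, and *large* otherwise. Put $D=2tbzw$.

**[a]** *Small groups.* Call two cells adjacent if a small group touches both. A cell has at most $b\sqrt N$ neighbours. Call a row exceptional if its live cell is adjacent to another live cell.

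If at least $2w-1$ rows are exceptional, the adjacencies among live cells contain a forest with $w$ edges. There are at most $t^{2w}$ such forests on the rows. Exposing the live cells from the roots outwards shows that each occurs with probability at most $(b/\sqrt N)^w$. The total probability is at most $(D^2N^{-1/2})^w$.

**[b]** *Large groups.* Fix the live cells. Call a large group $S^k$ exceptional if $k-f(S)$ takes both positive and negative values on admissible assignments to these cells. Such a group contains a live variable, so there are at most $tb$ candidates. Moreover, its *outside count*, the number of its false literals outside the live cells, must be one of at most $tb$ prescribed integers.

Fix $w$ candidates. Give each of them $\lfloor(\sqrt N-tb)/w\rfloor$ atoms that it touches outside the live cells, using no atom twice. By (A2), each of these atoms has two idle assignments on which its group's count differs. We call this pair a *switch*.

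By (A1), a switch changes the counts of at most six of the $w$ groups, including its own. There are at most $w^5$ possibilities for this set. So we can retain, for each group $G$, at least $\nu=\sqrt N/D^6$ switches that all affect the same set $\Gamma(G)$.

Select a group $G_1$ and discard $\Gamma(G_1)$. Select $G_2$ among the rest, and continue in this way. We obtain at least $w/6$ groups such that the switches of $G_i$ do not affect $G_j$ for $j>i$. From now on only the retained switches of the selected groups are considered.

Call a switch *active* if its atom receives one of its two assignments. Condition on the set of active switches and on all other atoms. The active switches are then independent fair coins. Let $a_j$ be the number belonging to $G_j$.

Expose the switches in decreasing order of $j$. The outside count of $G_j$ is determined once its own switches are exposed. By the Littlewood–Offord bound [Erd45], it takes any given value with conditional probability at most

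$$\binom{a_j}{\lfloor a_j/2\rfloor}2^{-a_j}\le(a_j+1)^{-1/2}.$$

The $a_j$ are independent binomial variables with at least $\nu$ trials and success probability $2/z$. Hence

$$\mathbb E\,(a_j+1)^{-1/2}\le\bigl(\mathbb E\,(a_j+1)^{-1}\bigr)^{1/2}\le\sqrt{z/\nu}.$$

Since $tb\sqrt{z/\nu}<1$, the probability of having $w$ exceptional groups is at most

$$(tb)^w\bigl(tb\sqrt{z/\nu}\bigr)^{w/6}\le(D^2N^{-1/24})^w .$$

As $N\ge D^{100}$, the bounds in [a] and [b] add up to at most $N^{-w/100}$.

**[c]** *The decomposition.* Consider a group that is not exceptional. If it touches at most one live cell, it equals a constant plus a compact sum on its variables in that cell. If it is small and touches several live cells, it depends only on exceptional rows. If it is large, it is either identically zero or equal to $k-f(S)$, which is a constant plus the sum of its live literals. Different groups use different variables, so collecting terms by rows gives (4). ∎

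## 7 Lower Bounds

We prove both lower bounds in a model that does not depend on our choice of rules. A *$q$-line* is any constraint determined by the values of at most $q$ compact sums. The sums may group the variables in different ways.

**Lemma 7.1** Fix $q\ge3$. Consider a calculus on compact sets without new variables, in which each rule is Merge or is sound with at most $q$ premises. A refutation of length $\ell$ of a clause set in $n$ variables yields a semantic refutation by $q$-lines of length $O(n\ell)$.

PROOF: Conjoin the premises of each step one at a time. With at most $q$ premises, the partial conjunctions are $q$-lines. A Merge has at most $n+1$ premises, all determined by the values of the three compact sums $A$, $S$ and $T$. ∎

### 7.1 An Exponential Bound

We hide the variables of $\mathrm{CC}(n,p)$ behind selector variables, a device used in [BHP10]. After the restriction we apply the interpolation method of [Kra97], whose short proof we include.

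**Theorem 7.2** There are $\delta>0$ and a polynomial-time constructible family of unsatisfiable clause sets with the following property. For every fixed $q$ and sufficiently large $s$, every semantic refutation by $q$-lines of a member with $s$ clauses has length at least $2^{s^\delta}$.

PROOF: Take $\mathrm{CC}(n,p)$ with $p$ as in Theorem 2.2. Break its long clauses into clauses of at most three literals, using private auxiliary variables. Call the result the base set. It has $t=O(n^2)$ variables. Put $w=\lceil n^{1/4}\rceil$ and $N=(4tw)^{100}$.

Replace each base variable $Z$ by copies $Z_1,\dots,Z_N$ and selectors $T_{Z1},\dots,T_{ZN}$, and add the clause $\sum_jT_{Zj}\ge1$. For each base clause and each choice of one copy per variable, add that clause on the chosen copies, extended by their negated selectors. The resulting set is unsatisfiable and has $n^{O(1)}$ clauses.

Suppose it has a refutation of length $\ell<2^w$. Regard each copy as a cell with one atom, both assignments being idle. Let the selectors point to the live cells. For large $n$ we have $q\ell N^{-w/100}<1$, so some restriction gives (4) for every compact sum in the refutation. The restricted lines refute the base set.

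A *left assignment* gives values to the variables of (1) and their auxiliaries and satisfies the corresponding base clauses. Its graph is given by $E$. A *right assignment* gives values to the remaining variables, assigns one colour to each vertex, and satisfies the base clauses arising from $\sum_cR_{ic}\ge1$. Its graph joins all differently coloured vertices.

For a restricted line, the *summary* of a left or right assignment records the following for each of the $q$ sums:

- the values of its variables in exceptional rows,
- its number of false literals in each exceptional group,
- its total contribution to $\sum_iA_i$.

The two summaries determine the truth of the line, and each has at most $W=(4t+4)^{qw}$ possible values. For a base clause we use the values of its variables as summaries. For constant lines we use constant summaries.

For each line $\varphi$ and each pair of attained summaries $\sigma,\tau$ that make it false, we build a monotone circuit $g(\varphi,\sigma,\tau)$. It accepts the graphs of left assignments with summary $\sigma$ and rejects the graphs of right assignments with summary $\tau$.

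The only base clauses that can be false are $\overline{R_{ic}}+\overline{R_{jc}}+\overline{E_{ij}}\ge1$. For these, the input $E_{ij}$ is such a circuit.

Now let $\varphi$ follow from $\varphi',\varphi''$. Take the disjunction, over all pairs of left summaries $(\sigma',\sigma'')$ attained together with $\sigma$, of the conjunction over all pairs $(\tau',\tau'')$ attained together with $\tau$. For each combination one of the premises is false, and we insert its circuit. A left assignment satisfies its own disjunct. A right assignment falsifies its own conjunct in every disjunct. So the circuit has the required property.

The circuit for $\square$ separates graphs with a $(p+1)$-clique from complete $p$-partite graphs. Its size is $O(\ell W^6)=2^{O(n^{1/4}\log n)}$, contradicting Theorem 2.2[a]. ∎

### 7.2 Many Distinct Coefficients

We next construct clause sets that cutting planes refute by adding up integer flows. The flows take many different values, and a restricted $q$-line can distinguish only a few classes of them. We use this to reverse a flow without changing the line's truth value.

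Fix $d$ and an infinite family of $d$-regular graphs with the following property. If the graph has $h$ vertices, every set $U$ of at most $h/8$ vertices has at least $\frac34d|U|$ edges leaving it. A second eigenvalue at most $d/8$ suffices, so such graphs exist [LPS88].

Orient the edges. Let $\operatorname{sgn}(v,e)$ be $1$ if $v$ is the tail of $e$ and $-1$ if it is the head. For variables $x_e\in\{1,-1\}$, consider the constraints

$$B_v:\qquad\sum_{e\ni v}\operatorname{sgn}(v,e)\,x_e\ge1 .$$

Their sum is contradictory. These are flow constraints as in [AR03], and the next proof follows [BW01].

**Lemma 7.3** For $h\ge16$, every semantic refutation of the $B_v$ has a line that depends on at least $h/32$ variables.

PROOF: Let $\mu(\varphi)$ be the least size of a vertex set $U$ whose constraints dominate $\varphi$. Suppose such a least set has $|U|\le h/8$. At least half of its vertices have more than $d/2$ edges leaving $U$.

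For such a vertex $v$, minimality gives an assignment that satisfies the constraints of $U\setminus\{v\}$ and falsifies $\varphi$. Directing all edges between $v$ and the complement of $U$ away from $v$ satisfies all constraints of $U$, and hence $\varphi$. So $\varphi$ depends on one of these edges. Thus it depends on at least $\mu(\varphi)/2$ variables.

It follows that $\mu(\square)>h/8$. The measure is at most 1 on inputs and is subadditive. The first line with $\mu>h/16$ therefore has $\mu\le h/8$, and is the required line. ∎

Let an interval $W$ of integers be coloured. For each colour occurring in $W$, consider its largest and its smallest point in $W$. Let $\mathrm{hi}(W)$ be the minimum of the largest points, and $\mathrm{lo}(W)$ the maximum of the smallest points. Within $W$, every point can then be exchanged for one of the same colour that is at least $\mathrm{hi}(W)$, and for one that is at most $\mathrm{lo}(W)$.

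**Lemma 7.4** Let $J=12c+6$ and $M=3^J$. Let $I$ be the set of the $M$ integers of absolute value less than $M/2$. There is a distribution on subintervals $W\subseteq I$ such that every colouring of $I$ with at most $c$ colours satisfies

$$\mathbb E\,\mathrm{hi}(W)\ge2,\qquad\mathbb E\,\mathrm{lo}(W)\le-2 .$$

PROOF: At level $j$, partition $I$ into consecutive intervals of $3^j$ points. Put $\gamma=\sum_{j=1}^J3^{-j}<1/2$. Choose $j\in\{1,\dots,J\}$ with probability $3^{-j}/\gamma$, and then choose a uniformly random interval of level $j$. Its expected midpoint is 0.

Let $\varepsilon_j$ be the fraction of level-$j$ intervals whose right third misses one of their colours. The average number of colours in an interval increases by at least $\varepsilon_j/3$ from level $j-1$ to level $j$. Hence $\sum_j\varepsilon_j\le3c$.

If the right third misses no colour, $\mathrm{hi}(W)$ exceeds the midpoint by at least $3^j/6$. Otherwise it is at most $3^j/2$ below the midpoint. Therefore

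$$\mathbb E\,\mathrm{hi}(W)\ge\frac1\gamma\sum_{j=1}^J\Bigl(\frac16-\frac23\varepsilon_j\Bigr)\ge\frac{J/6-2c}{\gamma}\ge2 .$$

The bound for $\mathrm{lo}$ is symmetric. ∎

**Theorem 7.5** For all positive integers $q$ and $\kappa$ there is an infinite family of clause sets such that a member with $s$ clauses has $O(s)$ variables and

**[a]** has a cutting plane refutation of length $O(s^2)$, with polynomially bounded coefficients and $O(1)$ distinct coefficients per line;

**[b]** has no semantic refutation by $q$-lines of length less than $s^\kappa$.

The implied constants may depend on $q$ and $\kappa$.

PROOF: Choose the following constants in order:

$$w=100(d+1)(\kappa+1),\quad c=(6w)^q,\quad M=3^{12c+6},\quad\varepsilon=2^{-64d},\quad r=M^2/\varepsilon .$$

Then choose an integer $N'\ge(8rM^3)^{100}$ with $q(N')^{-1/100}\le\varepsilon/2$.

*Atoms.* An atom has variables $Y_a,Y'_a$ for $0\le a<M$, and $Y''_a$ for $0\le a\le2M-2$. Its *load* is the linear term

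$$\sum aY_a+\sum aY'_a-\sum aY''_a .$$

An assignment is admissible if exactly one variable of each kind is true, say $Y_u,Y'_{u'},Y''_{u''}$. It is idle if also $u''=u+u'$. Thus $z=M^2$, and (A1) holds.

On admissible assignments, a sum of literals is a constant plus $\phi(u)+\phi'(u')+\phi''(u'')$, where each function takes values in $\{-1,0,1\}$. Suppose it is constant on idle assignments. Comparing $(u+1,u')$ with $(u,u'+1)$ gives

$$\phi(u+1)-\phi(u)=\phi'(u'+1)-\phi'(u')\qquad(0\le u,u'\le M-2).$$

So $\phi$ and $\phi'$ are arithmetic progressions. They have $M\ge4$ terms and are therefore constant. Then $\phi''$ is constant too, which proves (A2).

*Clauses.* A cell consists of $r$ rows of $N'$ atoms. Let $b$ be its number of variables. Take one of our graphs, with $h$ vertices and $t=dh/2$ edges, and put $N=(2tbM^2w)^{100}$.

Each edge $e$ receives a row of $N$ cells and selectors $T_{e1},\dots,T_{eN}$. Let $V_{ej}$ be the total load of its $j$-th cell. The constraints are

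$$\sum_jT_{ej}\ge1,\qquad T_{ej}=1\ \Rightarrow\ V_{ej'}=0\quad(j'\ne j), \tag{5}$$

and, for each vertex $v$ and each tuple $(j_e)_{e\ni v}$,

$$\bigl(T_{ej_e}=1\text{ for all }e\ni v\bigr)\ \Rightarrow\ \sum_{e\ni v}\operatorname{sgn}(v,e)V_{ej_e}\ge1 . \tag{6}$$

Each implication has boundedly many variables, and we write one clause for each assignment that violates it. Thus $s=\Theta(hN^d)$ and $s=O(N^{d+1})$.

**[a]** Cutting planes derive every inequality valid for the 0-1 solutions of a system [Chv73]. For our systems of constant size, this takes constant length. Let $B$ be a constant bounding $|V_{ej}|$ on all assignments. For every $v$ and every tuple $(j_e)$ we obtain

$$\operatorname{sgn}(v,e)V_{ej'}+B\,\overline{T_{ej_e}}\ge0\qquad(j'\ne j_e),$$

$$\sum_{e\ni v}\operatorname{sgn}(v,e)V_{ej_e}+(dB+1)\sum_{e\ni v}\overline{T_{ej_e}}\ge1 .$$

Put $F_v=\sum_{e\ni v}\sum_j\operatorname{sgn}(v,e)V_{ej}$ and $B'=(N+d-1)B+1$. Adding gives

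$$F_v+B'\sum_{e\ni v}\overline{T_{ej_e}}\ge1. \tag{7}$$

The variable bounds give $F_v\ge-dNB$. Suppose we have $F_v\ge a$ with $a\le0$. Add $B'-1$ times this inequality to (7) and divide by $B'$. For every tuple we get, after weakening if necessary,

$$F_v+\sum_{e\ni v}\overline{T_{ej_e}}\ge a+1 .$$

We remove the selectors one edge at a time. Adding the inequalities $F+\overline{T_{ej}}\ge a+1$ for all $j$ to $\sum_jT_{ej}\ge1$ gives $NF\ge Na+1$, and hence $F\ge a+1$. In $O(N^d)$ steps we reach $F_v\ge a+1$.

After $O(N)$ repetitions we have $F_v\ge1$. Summing over $v$ gives $0\ge h$. The total length is $O(hN^{d+1})=O(s^2)$. All coefficients are polynomially bounded. In each line the atom variables and the selectors have only boundedly many distinct coefficients.

**[b]** Consider a semantic refutation by $q$-lines of length $\ell$. We make three random choices.

1. Apply the random restriction to the array of cells, with the selectors pointing to the live cells.
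2. Regard each live cell as an array of $r$ rows of $N'$ single atoms, and restrict it independently. It keeps $r$ live atoms.
3. In each live atom fix $u'=0$ and $u''=(M-1)/2$. Its admissible assignments now correspond to the loads in $I$. Choose for it an independent interval from Lemma 7.4.

Fix a line $\varphi$. Except with probability $qN^{-w/100}$, the first choice gives (4) for all its compact sums. Condition on such an outcome. At most $2qw$ edges are exceptional for any of these sums. Consider another edge $e$.

Apply Lemma 6.2 with parameter 1 in place of $w$ to the $q$ sums $A_e$. Except with probability $\varepsilon/2$, the second choice turns each of them into a constant plus compact sums on the individual live atoms.

Colour each possible load of a live atom by the following data for each of the $q$ sums:

- the value of the compact sum on this atom, which has at most three possibilities;
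- which exceptional group of the first choice, if any, contains the true variable $Y_u$, and with which sign.

For the first bound, compare with the assignment in which all $Y_a$ are 0. There are at most $(6w)^q=c$ colours. Replacing a load by another of the same colour changes none of the $q$ sums, and so does not change $\varphi$.

Call $e$ *good for $\varphi$* if these decompositions exist and its $r$ intervals satisfy

$$\sum\mathrm{hi}(W)\ge r,\qquad\sum\mathrm{lo}(W)\le-r. \tag{8}$$

The colourings do not depend on the intervals. By Lemma 7.4 and Chebyshev's inequality, (8) fails with probability at most $M^2/(2r)=\varepsilon/2$.

Given the first choice, the nonexceptional edges therefore fail to be good independently, each with probability at most $\varepsilon$. The probability that at least $h/64$ of them fail is at most $2^t\varepsilon^{h/64}=2^{-t}$. Suppose that

$$\ell\,\bigl(qN^{-w/100}+2^{-t}\bigr)<1. \tag{9}$$

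For large $h$ we can then fix all three choices so that, for every line, fewer than $h/64+2qw<h/32$ edges are not good.

For each edge, consider the vectors of $r$ loads that lie in their chosen intervals. Let $\mathcal Q_e(1)$ consist of those with total in $[r-M,r]$, and $\mathcal Q_e(-1)$ of those with total in $[-r,-r+M]$. If either set is empty, redefine them to contain just $(1,\dots,1)$ and $(-1,\dots,-1)$, respectively. These sets do not depend on a line.

Let $e$ be good for $\varphi$, and take any vector of loads in its intervals. By (8), there are vectors in the same intervals, with the same colours, whose totals are at most $-r$ and at least $r$. Pass from one to the other by changing one load at a time. Each step changes the total by less than $M$, so we meet both target ranges. Hence no redefinition occurs for $e$, and every vector in either $\mathcal Q_e(1)$ or $\mathcal Q_e(-1)$ has a vector with the same colours in the other.

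For $x\in\{1,-1\}^t$, define $\varphi^*(x)$ to be true if the restricted line $\varphi$ holds throughout $\prod_e\mathcal Q_e(x_e)$. We have just shown that $\varphi^*$ does not depend on $x_e$ when $e$ is good for $\varphi$.

If $\varphi'$ and $\varphi''$ dominate $\varphi$, the same holds for the starred lines. The products are nonempty, so $\square^*=\square$. The clauses of (5) are true after the restriction, as are those of (6) with a false selector. Finally, if $x$ satisfies $B_v$, the signed total load at $v$ is at least $r-dM\ge1$ throughout the product. So $B_v$ dominates the starred versions of the remaining clauses of $v$.

The $B_v$ followed by the starred lines thus form a semantic refutation in which every line depends on fewer than $h/32$ variables. This contradicts Lemma 7.3, so (9) is false. Since $N$ is polynomial in $t$,

$$\ell=\Omega\bigl(N^{(d+1)(\kappa+1)}\bigr)=\Omega(s^{\kappa+1}).$$

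Discarding finitely many graphs gives [b]. ∎

**Corollary 7.6** On clause sets, neither the calculus of Definition 3.1 nor cutting planes polynomially simulates the other. No calculus covered by Lemma 7.1 polynomially simulates cutting planes. In Theorem 4.2, the degree of the polynomial cannot be made independent of $m$.

PROOF: Combine Theorems 5.3 and 7.5 with Lemma 7.1, taking $\kappa$ arbitrarily large. ∎

## 8 Conclusion

Deduction can be carried out directly on Barth's compact sets, and doing so can shorten refutations exponentially compared with both Generalized Resolution and cutting planes. Regrouping gives access to exact counts and to parity arguments. Compact sets with many groups can also count conjunctions, which gives the clique-colouring refutation.

The representation has limits that no further sound rules with boundedly many premises remove, as long as no new variables are introduced. Some clause sets need exponential length, and reasoning with many distinct coefficients cannot be simulated with one polynomial bound.

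The separation in favour of cutting planes is only superpolynomial, and we do not know whether it can be made exponential. It also remains to find search procedures that choose useful groups automatically.
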